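\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\oW}{\mathsf{W}}
\newcommand{\oA}{\mathsf{A}}
\newcommand{\oN}{\mathsf{N}}

\begin{document}
\title{A de Finetti Theorem Without Extendibility\\ for Sparse Networks and Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard finite form of the Aldous--Hoover theorem applies to $o(\sqrt r)$ nodes of an exchangeable network on $r$ nodes. We prove a form that applies to the whole network. Consider a randomly relabelled network on $n$ nodes whose ties are independent, with arbitrary probabilities at most $d/n$. Up to an exponentially small error, it is an infinitely exchangeable network conditioned on an event whose probability is bounded below in terms of $d$ alone. The same holds for any finitely exchangeable network observed at $O(n)$ random dyads. When $n$ out of $r$ nodes are observed, the total variation distance to infinite exchangeability is at most $e^{O(d)}n/r$. The linear rate, the exponential constant and the restriction to bounded $d$ are all necessary. The proof rests on a pointwise inequality of Br\'egman type between sampling without and with replacement, and it extends to arrays of any dimension.\newline

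\textbf{Keywords:} Finite exchangeability, sparse networks, graphons, de Finetti reduction, contiguity, total variation bound
\end{abstract}

\newpage
\tableofcontents

\newpage
\section{Introduction}

Representation theorems turn symmetry assumptions into statistical models. De Finetti's theorem writes an infinite exchangeable sequence as a mixture of i.i.d.\ sequences. The theorem of \citet{aldous} and \citet{hoover} writes an infinite exchangeable graph as a mixture of graphon models, in which nodes receive i.i.d.\ labels $x_i$ and ties are conditionally independent with
$$\Pr(Y_{ij}=1\mid x)=W(x_i,x_j).$$

Neither theorem holds for a finite index set, and the usual remedy is extendibility: the $n$ observed units are taken to be part of an exchangeable system of $r$ units. Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. For sequences, \citet{df} bound the distance to a mixture of i.i.d.\ laws by $\binom n2/r$ in general, and by $cn/r$ over an alphabet of size $c$. For networks and arrays, \citet{va} give a bound of the first kind; see also \citet{matus} and \citet{lrs}. It is the probability of a repeated label in sampling with replacement, and it says nothing once $n$ is much larger than $\sqrt r$.

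The data that motivate \citet{va}, however, are complete networks, for which $r=n$. They conjecture that estimators converging faster than their bound behave alike under finite and infinite exchangeability, and they propose testing one assumption against the other. Behind both lies the question of what an infinitely exchangeable model can say about a finite network that is not part of anything larger.

We answer this question for the sparse inhomogeneous random graphs with bounded kernel studied by \citet{bjr}, without assuming any block structure, smoothness or convergence of the kernel. Let $(p_{uv})$ be any symmetric $n\times n$ matrix with entries in $[0,d/n]$, where $1\le d\le n/2$. Let $P$ be the law of the graph with these tie probabilities after a uniformly random relabelling. We exhibit a graphon model $Q^\star$ such that
\begin{equation}\label{eq:intro}
P(E)\le e^{K}\,Q^\star(E)+\exp(-e^{-2d}n/8)\quad\text{for every event }E,
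\end{equation}
where $K=(8d+7)e^{3d}$. The graphon is the step function of $(p_{uv})$ with one extra block of mass $K/(n+K)$, whose members choose their partners at random. The law $P$ is also contiguous to the model without the extra block. Every consistency result and every rate in probability for that model therefore holds for the finite network. If $d\to\infty$, however slowly, $P$ can be asymptotically singular to all infinitely exchangeable laws.

The closest earlier work concerns sequences. \citet{hnw} show that a randomly permuted vector of independent noisy observations has bounded $\chi^2$ divergence from its i.i.d.\ counterpart. \citet{tp} had treated finitely many types in relative entropy, and \citet{lh} sharpen the bounds. The $\chi^2$ bounds use the product form of the i.i.d.\ law to reduce the divergence to a permanent, and a graphon model has no such form. For networks, contiguity is known in regimes where the model can be compared with an Erd\H{o}s--R\'enyi graph \citep{mns}. Our results hold on both sides of such detection thresholds.

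Inequalities like \eqref{eq:intro} with a polynomial factor in place of $e^K$ are known for sequences as de Finetti reductions \citep{ckr,bln}. The idea of tolerating a few defective coordinates appears in \citet{renner}. Our sampling inequality is related to the permanent bound of \citet{bregman}, which has analogues for hypergraph matchings with balanced weights \citep{bs} and for spanning trees \citep{bbkw}.

Section~\ref{sec:net} gives the sampling inequality, the theorem for networks and the lower bounds. Section~\ref{sec:arr} treats jointly and separately exchangeable arrays of any dimension, including dense arrays with weak signal. The Discussion returns to estimation and testing. Three technical lemmas are proved in the Appendix.

\section{Sharp bounds for networks}\label{sec:net}

A network on $[n]=\{1,\dots,n\}$ is a symmetric array $Y=(Y_{ij})_{i\ne j}$ over a finite alphabet that contains a symbol $0$, read as an absent or unobserved tie. A \emph{kernel} is a family of distributions $\theta_{uv}=\theta_{vu}$ on the alphabet, indexed by $u,v\in[r]$, where $r\ge n$. Given labels $x=(x_1,\dots,x_n)$, let $P_x$ be the law under which the $Y_{ij}$, $i<j$, are independent with distributions $\theta_{x_ix_j}$. Let $P$ and $Q$ be the averages of $P_x$ when the labels are drawn from $[r]$ without and with replacement, respectively. Then $P$ is exchangeable and $r$-extendible, while $Q$ is infinitely extendible. We call the kernel \emph{$d$-sparse} if
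$$\sum_{a\neq0}\bar\theta(a)\le \frac dn,\qquad\text{where }\ \bar\theta(a)=\max_{u,v}\theta_{uv}(a).$$
For binary networks this says that no tie probability exceeds $d/n$.

We begin with a deterministic inequality. Add a \emph{wildcard} label $\star$ and put $\cL=[r]\cup\{\star\}$. Call $f:\cL^n\to[0,\infty)$ \emph{admissible} if it is given as a finite product of non-negative factors with two properties: each factor depends only on a specified set of coordinates, its scope, and no factor decreases when a coordinate is changed to $\star$. Two distinct nodes are \emph{adjacent} if some scope contains both, and $\Delta_i$ is the number of nodes adjacent to $i$. Put
$$\ell(n,r)=\sum_{j=r-n+1}^r\frac1j\ \le\ \min\Big\{\log\frac r{r-n},\ 1+\log n\Big\}.$$

\begin{thm}[Sampling with a wildcard]\label{thm:wild}
For every admissible $f$ and all $n\le r$,
$$\frac{(r-n)!}{r!}\sum_{\substack{x\in[r]^n\\ \text{distinct}}}f(x)\ \le\ \frac1{r^n}\sum_{x\in\cL^n}f(x)\prod_{i:\,x_i=\star}\big\{1+\Delta_i+4\ell(n,r)\big\}.$$
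\end{thm}

\begin{proof}
Let $\oW_S$ average over distinct labels from $[r]$ on a set $S$ of nodes. Let $\oA_i$ average $x_i$ over $[r]$, and let $\oN_i$ set $x_i=\star$. These operators preserve positivity, and they commute when they act on different coordinates. Put $b_s=n/(r-s+1)$. Lemma~\ref{lem:release} shows that, for $|S|=s$ and any labels in $\cL$ outside $S$,
$$\oW_Sf\le\frac1s\sum_{i\in S}\Big(\oA_i+\frac{1+\Delta_i+4b_s}{r}\,\oN_i\Big)\oW_{S\setminus i}f.$$
Applying this for $s=n,n-1,\dots,1$ gives
$$\oW_{[n]}f\le\E\prod_{i=1}^n\Big(\oA_i+\frac{1+\Delta_i+4b_{\sigma(i)}}{r}\,\oN_i\Big)f,$$
where $\sigma$ is a uniformly random permutation of $[n]$. The expression inside the expectation is a multilinear polynomial in the $b_{\sigma(i)}$ with non-negative coefficients. The mean of $b_1,\dots,b_n$ is $\ell(n,r)$, so Maclaurin's inequality gives $\E\prod_{i\in B}b_{\sigma(i)}\le\ell(n,r)^{|B|}$ for every $B\subset[n]$. We may therefore replace each $b_{\sigma(i)}$ by $\ell(n,r)$.
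\end{proof}

For example, let $H$ and $G$ be graphs on $n$ vertices, where $H$ has maximum degree $\Delta$. Form $G^+$ by adding to $G$ a set of $\lceil\Delta+5+4\log n\rceil$ looped vertices joined to everything. The number of embeddings of $H$ in $G$ is then at most $n!/n^n$ times the number of homomorphisms from $H$ to $G^+$. When all scopes are singletons and $r=n$, the theorem is a bound of Br\'egman type on a permanent.

We now define the dominating model. Put $K=(8d+7)e^{3d}$. Under $Q^\star$ the labels are i.i.d., equal to $\star$ with probability $K/(r+K)$ and to each $u\in[r]$ with probability $1/(r+K)$. The kernel is extended to $\cL$ by
$$\theta_{\star u}(a)=\theta_{u\star}(a)=\frac{2\bar\theta(a)}{1+3d/n},\qquad a\ne0,\ u\in\cL.$$
Thus $Q^\star$ is infinitely extendible, its kernel is $2d$-sparse, and it contains fewer than $K$ wildcards on average.

\begin{thm}[Finite de Finetti theorem for sparse networks]\label{thm:main}
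Let $1\le d\le n/2$ and $r\ge n$, and let the kernel be $d$-sparse. For every event $E$,
\begin{equation}\label{eq:main}
P(E)\le e^{Kn/r}\,Q^\star(E)+\varepsilon,
\end{equation}
where $\varepsilon=\exp(-e^{-2d}n/8)$ in general and $\varepsilon=0$ if $r\ge2n$. Moreover $\|P-Q\|\le2Kn/r$.
\end{thm}

\begin{proof}
We first generate the network in two stages. Put $p=d/n$. Define distributions $\kappa_{uv}$, for $u,v\in[r]$, and $\kappa_\star$ by
$$\kappa_{uv}(a)=\theta_{uv}(a)/p,\qquad \kappa_\star(a)=\bar\theta(a)/(2p),\qquad a\neq0,$$
with the remaining mass at $0$. Since $\kappa_\star(0)\ge1/2$,
\begin{equation}\label{eq:env}
\kappa_{uv}(a)\le2\kappa_\star(a)\quad\text{for every }a.
\end{equation}
Draw an Erd\H{o}s--R\'enyi graph $H$ with edge probability $p$, independently of the labels. Draw $Y_{ij}$ from $\kappa_{x_ix_j}$ if $ij\in H$, and set $Y_{ij}=0$ otherwise. This produces $P_x$.

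The labels of isolated nodes of $H$ are never used, so these nodes can play the role of an extension. Let $n'$ be the number of non-isolated nodes and put $\delta=e^{-2d}$. Call $H$ \emph{good} if $r-n'\ge\delta r/4$. This always holds if $r\ge2n$, and it holds whenever $H$ has at least $\delta n/4$ isolated nodes. By Lemma~\ref{lem:iso}, $H$ is good with probability at least $1-\varepsilon$. If $H$ is good and has degrees $D_i$, then $\ell(n',r)\le2d+\log4$, and so
\begin{equation}\label{eq:weight}
1+D_i+4\ell(n',r)\le8d+7+D_i\le(8d+7)\,2^{D_i/2}.
\end{equation}

Fix a good $H$ and a network $y$ that vanishes off $H$. Give each edge $ij$ of $H$ the factor $\kappa_{x_ix_j}(y_{ij})$ if neither label is $\star$, and the factor $2\kappa_\star(y_{ij})$ otherwise. The product is admissible by \eqref{eq:env}. For $x\in\cL^n$ let $A=A(x)$ be the set of wildcard nodes, and let $h(A)$ be the number of edges of $H$ that meet $A$. Then $\sum_{i\in A}D_i\le2h(A)$. Apply Theorem~\ref{thm:wild} to the non-isolated nodes, and add the non-negative terms in which isolated nodes are wildcards. By \eqref{eq:weight},
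\begin{equation}\label{eq:givenH}
P(y\mid H)\le r^{-n}\sum_{x\in\cL^n}(8d+7)^{|A|}\,4^{h(A)}\,P_x(y\mid H),
\end{equation}
where $P_x(\cdot\mid H)$ uses $\kappa_\star$ on the edges that meet $A$.

The factor $4^{h(A)}$ can be absorbed into the law of $H$. Let $\Pr_A$ be the law under which dyads meeting $A$ belong to $H$ with probability $4p/(1+3p)$ instead of $p$. There are at most $n|A|$ such dyads, so
$$\Pr(H)\,4^{h(A)}\le(1+3p)^{n|A|}\,{\Pr}_A(H)\le e^{3d|A|}\,{\Pr}_A(H).$$
The extended kernel was chosen so that $\sum_H\Pr_A(H)P_x(y\mid H)=P_x(y)$. Averaging \eqref{eq:givenH} over good $H$ therefore gives
\begin{equation}\label{eq:point}
P(Y=y,\ H\text{ good})\le r^{-n}\sum_{x\in\cL^n}K^{|A|}P_x(y)=(1+K/r)^nQ^\star(y),
\end{equation}
which proves \eqref{eq:main}.

For the last claim we may assume $Kn/r\le1$, so that $r\ge2n$ and every $H$ is good. The terms of \eqref{eq:point} with $A=\emptyset$ add up to $Q(y)$. The others have total mass $(1+K/r)^n-1\le2Kn/r$.
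\end{proof}

Inequality \eqref{eq:point} is a representation theorem. Draw $y$ from $Q^\star$ and accept it with probability $e^{-Kn/r}P(Y=y,\ H\text{ good})/Q^\star(y)$. Acceptance has probability at least $(1-\varepsilon)e^{-K}$, even for $r=n$, and the accepted network has a law within $\varepsilon$ of $P$.

The bounds also pass to mixtures over the kernel. This covers an \emph{arbitrary} exchangeable network $X$ on $r$ nodes, with entries in $\{1,\dots,c\}$, when each dyad among the first $n$ nodes is observed independently with probability $d/(cn)$. Indeed, fill the diagonal of $X$ with ones and take $\theta_{uv}(a)=\mathbf 1\{X_{uv}=a\}\,d/(cn)$ for $a\ne0$.

For asymptotic statements the wildcard can be removed. The proof adapts the chain rule argument of \citet{stam} for sequences.

\begin{thm}[Contiguity]\label{thm:contig}
Fix $d$. For any sequence of $d$-sparse kernels with $r\ge n\to\infty$ and any events $E_n$, if $Q(E_n)\to0$ then $P(E_n)\to0$.
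\end{thm}

\begin{proof}
Use the two-stage construction and fix $\eta>0$. There are constants $B$ and $b$ such that, with probability at least $1-\eta$ for large $n$, the graph $H$ is good, satisfies $\sum_i(1+D_i)2^{D_i}\le Bn$, and has a proper $b$-colouring. The second property follows from $\E\,4^{D_i}\le e^{3d}$ and Markov's inequality. The third holds because the chromatic number of $H$ is bounded with high probability \citep{an}. Fix such an $H$, and let $V_1,\dots,V_b$ be the colour classes of its non-isolated nodes.

Let $\mu_t$ be the law of $Y$ given $H$ when the labels on $V_1\cup\dots\cup V_t$ are drawn without replacement and all others are independent and uniform. Then $\mu_0=Q(\cdot\mid H)$ and $\mu_b=P(\cdot\mid H)$. The labels outside $V_t$ have the same law under $\mu_t$ and $\mu_{t-1}$, and we condition on them. If $i\in V_t$ has label $u$, its row $(Y_{il})_{l:\,il\in H}$ equals $z$ with probability $g_z(u)=\prod_l\kappa_{ux_l}(z_l)$. Under $\mu_{t-1}$ these rows are independent, with laws $\bar g_z=r^{-1}\sum_ug_z(u)$. Under $\mu_t$, draw the labels of $V_t$ in a fixed order, and let $U$ be the set of labels left in the urn when $i$ is reached. Its size $m$ is at least $\delta r/4$. The chain rule, convexity and the bound $\mathrm{KL}\le\chi^2$ give
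$$\mathrm{KL}(\mu_t\|\mu_{t-1})\le\sum_{i\in V_t}\E\sum_{z:\,\bar g_z>0}\frac1{m^2\bar g_z}\Big(\sum_{u\in U}\phi_z(u)\Big)^2,\qquad\phi_z=g_z-\bar g_z.$$

Given only the labels of the neighbours of $i$, the set $U$ is a uniform $m$-subset of $[r]\setminus R$, for a set $R$ with $|R|\le D_i$. Since $\phi_z$ sums to zero on $[r]$, the inner sum has squared mean at most $D_i\sum_u\phi_z(u)^2$ and variance at most $\sum_u\phi_z(u)^2$. Also $\sum_u\phi_z(u)^2\le r\bar g_z\max_ug_z(u)$, and $\sum_z\max_ug_z(u)\le2^{D_i}$ by \eqref{eq:env}. Hence
$$\mathrm{KL}(\mu_t\|\mu_{t-1})\le\frac{16}{\delta^2r}\sum_i(1+D_i)2^{D_i}\le\frac{16B}{\delta^2}=:C.$$
By data processing, $\mu_t(E)\log\{1/\mu_{t-1}(E)\}\le C+\log2$. Using this $b$ times shows that $P(E\mid H)$ tends to zero with $Q(E\mid H)$, uniformly over these $H$. Since $Q(E_n\mid H)\to0$ in probability, $\limsup P(E_n)\le\eta$.
\end{proof}

The next theorem shows that no other infinitely exchangeable model does essentially better. Let $\mathrm{dist}(P)$ be the infimum of $\|P-M\|$ over all laws $M$ of the first $n$ nodes of an infinitely exchangeable network.

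\begin{thm}[Sharpness]\label{thm:sharp}
There are absolute constants $c,C>0$ for which the following hold as $n\to\infty$ through even integers.
\begin{enumerate}
\item[(a)] Let $d=4L$ for an integer $L\ge1$, let $2^L$ divide $r$, and let $n/r\to\rho\in(0,1]$. There are $d$-sparse kernels with $L$ non-zero symbols such that $\liminf\mathrm{dist}(P)\ge c\min\{1,e^{cd}\rho\}$.
\item[(b)] Let $r=n$ and $d\ge4$. There are $d$-sparse binary kernels such that $\liminf\mathrm{dist}(P)\ge1-Ce^{-d/12}$. Consequently, for any $d_n\to\infty$ there are $d_n$-sparse binary kernels with $\mathrm{dist}(P)\to1$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $A=\{1,\dots,n/2\}$ and $B=[n]\setminus A$. In an infinitely exchangeable network, conditionally on the network within $A$, the rows $(Y_{il})_{l\in A}$ for $i>n/2$ form an infinite exchangeable sequence. Under any $M$ they are therefore a mixture of i.i.d.\ rows. We construct statistics that fluctuate less under $P$ than such a mixture allows.

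(a) Give each label $u$ a type $(u_1,\dots,u_L)\in\{0,1\}^L$, using all types equally often. Put $\theta_{uv}(a)=4u_av_a/n$ for $a\in[L]$. For $i\in B$ let $\zeta_{ia}$ indicate that exactly one $l\in A$ has $Y_{il}=a$.

Given the labels, the vectors $\zeta_i$ are independent. The counts of the $L$ symbols in row $i$ are within $O(1/n)$, in total variation, of independent Poisson variables with means $(x_i)_a\lambda_a$. Here $\lambda_a=(4/n)\sum_{l\in A}(x_l)_a=1+O_p(n^{-1/2})$. The function $\lambda e^{-\lambda}$ is stationary at $1$, so $\lambda_ae^{-\lambda_a}=e^{-1}+O_p(1/n)$. We can thus couple so that, for all but $O_p(1)$ nodes, $\zeta_{ia}$ equals $\zeta'_{ia}=(x_i)_a\beta_{ia}$. The $\beta_{ia}$ are i.i.d.\ Bernoulli$(1/e)$ variables independent of the labels.

Let $\nu$ be the product of $L$ Bernoulli$(1/(2e))$ laws. For $T\subset[L]$ let $\chi_T$ be the product of the coordinates in $T$, each standardized under $\nu$. These functions form an orthonormal basis of $L^2(\nu)$, and
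$$\E[\chi_T(\zeta_i')\mid x_i=u]=\gamma^{|T|/2}\prod_{a\in T}(2u_a-1),\qquad\gamma=\frac1{2e-1}.$$
Put $Z=\big(|B|^{-1/2}\sum_{i\in B}\chi_T(\zeta_i)\big)_{T\ne\emptyset}$. Replacing $\zeta$ by $\zeta'$ changes $Z$ by $o_p(1)$. After this replacement, the central limit theorem for sampling without replacement shows that $\E[Z\mid x]$ is asymptotically normal with covariance $(1-\rho/2)\,\mathrm{diag}(\gamma^{|T|})$. The remainder is conditionally asymptotically normal with covariance $I-\mathrm{diag}(\gamma^{|T|})$. So under $P$,
$$Z\Rightarrow N(0,\Sigma),\qquad\Sigma=\mathrm{diag}\big(1-\rho\gamma^{|T|}/2\big).$$

Let $\mathcal C$ be the centred ellipsoid on which the density of $N(0,\Sigma)$ is at least that of $N(0,I)$. Suppose instead that the $\zeta_i$ are i.i.d.\ with some law $\nu_n$. Along a subsequence on which $|\E Z|\to\infty$ we have $\Pr(Z\in\mathcal C)\to0$, because $Z$ has bounded covariance. Along one on which $\E Z\to z$ we have $\nu_n\to\nu$ and $Z\Rightarrow N(z,I)$. Shifting a centred normal law does not increase the probability of a symmetric convex set \citep{anderson}. Hence $\limsup\sup_MM(Z\in\mathcal C)\le N(0,I)(\mathcal C)$, and
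$$\liminf\mathrm{dist}(P)\ge\|N(0,\Sigma)-N(0,I)\|\ge\tfrac1{100}\min\{1,\|\Sigma-I\|_F\}.$$
The last inequality is Theorem 1.1 of \citet{dmr}. It remains to note that $\|\Sigma-I\|_F^2=\rho^2\{(1+\gamma^2)^L-1\}/4$.

(b) Call half of the labels active. Join two active nodes with probability $p=d/n$, and never join any other pair. Let $N$ be the number of nodes with a neighbour in $A$, and let $N_B$ be the number of these that lie in $B$.

Under $P$, let $J$ be the number of active nodes in $A$. It is hypergeometric, with mean $n/4$ and variance asymptotic to $n/16$. The variable $n/2-N$ counts the active nodes with no neighbour in $A$. Given the labels, its mean is $(n/2)(1-p)^J+O(1)$ and its variance is at most
$$(n/2)(1-p)^{J-1}+J^2p(1-p)^{2J-3}=n\big\{e^{-d/4}/2+de^{-d/2}/16+o_p(1)\big\}.$$
By the delta method, the conditional mean is asymptotically normal with standard deviation $de^{-d/4}\sqrt n/8$. Both sources of fluctuation thus have size $O(e^{-d/8}\sqrt n)$. By Chebyshev's inequality there is a fixed interval $\mathcal W$ of length $e^{-d/12}\sqrt n$ with $\limsup P(N\notin\mathcal W)=O(e^{-d/12})$. Also $N_B/|B|\to(1-e^{-d/4})/2$ in probability. So the event
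$$E=\{N\in\mathcal W,\ 1/4\le N_B/|B|\le3/4\}$$
has $\liminf P(E)\ge1-O(e^{-d/12})$.

Under $M$, condition on the network within $A$. This fixes $N-N_B$ and leaves $N_B$ a mixture of binomials. A binomial with success probability outside $[1/8,7/8]$ gives $E$ probability $o(1)$. Any other puts mass $O(n^{-1/2})$ on each point. Hence $M(E)\le O(e^{-d/12})+o(1)$, uniformly in $M$.

The final claim follows by a diagonal argument, since a $d$-sparse kernel is $d_n$-sparse once $d_n\ge d$.
\end{proof}

Inequality \eqref{eq:main} implies $\mathrm{dist}(P)\le Kn/r+\varepsilon$. Letting $\rho\to0$ in part (a) therefore shows that the best constant $K$, over all finite alphabets and all choices of dominating model, is $e^{\Theta(d)}$.

\section{Bounds for general arrays}\label{sec:arr}

We treat both kinds of $k$-dimensional array together. For a jointly exchangeable array the $n$ nodes form one group, and the index set $\cI$ consists of all $k$-tuples of distinct nodes. If the array and its kernel are symmetric, we keep only the increasing tuples. For a separately exchangeable array the nodes are divided into $k$ groups, and $\cI$ is their product. Group $j$ has $n_j$ nodes and its own urn of $r_j\ge n_j$ labels. Given the labels, the entries $Y_\bi$, $\bi\in\cI$, are independent with laws $\theta_{x_\bi}$, where $x_\bi=(x_{i_1},\dots,x_{i_k})$. As before, $P$ and $Q$ correspond to sampling without and with replacement.

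Let $Q^\star$ denote a model with independent labels, in which a node of group $j$ is a wildcard with probability $K_j/(r_j+K_j)$ and otherwise has a uniform label. Every entry that involves a wildcard has one fixed law $\theta_\star$. Such a model is infinitely extendible.

\begin{thm}[Domination for general arrays]\label{thm:arrays}
\leavevmode
\begin{enumerate}
\item[(a)] Let the kernel be arbitrary, on an alphabet of size $c$. Suppose that we observe a fixed set $H\subset\cI$ of entries, at most $D$ of which contain any one node. Take $\theta_\star$ uniform and $K_j=c^D\{1+(k-1)D+4\ell(n_j,r_j)\}$. Then for every $y$,
$$P(Y_H=y)\le\exp\Big(\sum_jK_jn_j/r_j\Big)\,Q^\star(Y_H=y).$$
\item[(b)] Suppose that $\sum_{a\ne0}\max_u\theta_u(a)\le p\le1/2$, and that each node lies in at most $d/p$ entries of $\cI$. Take every $K_j$ equal to $K=(8d+7)e^{2k^kd}$. Then for a suitable $\theta_\star$ and every event $E$,
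$$P(E)\le\exp\Big(K\sum_jn_j/r_j\Big)\,Q^\star(E)+\sum_j\exp\Big(-\frac{e^{-2d}n_j}{4k}\Big).$$
\end{enumerate}
\end{thm}

\begin{proof}
An admissible function remains admissible when some labels are fixed. We can therefore apply Theorem~\ref{thm:wild} to one urn after another. If node $i$ of group $j$ lies in $D_i$ entries of $H$, its wildcard weight is at most $1+(k-1)D_i+4\ell(n_j,r_j)$.

(a) Give $\bi\in H$ the factor $\theta_{x_\bi}(y_\bi)$ if it contains no wildcard, and the factor $1$ otherwise. If $A$ is the set of wildcard nodes, the product is at most $c^{D|A|}P_x(Y_H=y)$. The resulting bound is $\prod_j(1+K_j/r_j)^{n_j}\,Q^\star(Y_H=y)$.

(b) Define $\kappa_u$, $\kappa_\star$ and the random set $H\subset\cI$ as in the proof of Theorem~\ref{thm:main}. Call $H$ good if each group has at least $e^{-2d}n_j/4$ isolated nodes. Lemma~\ref{lem:iso} bounds the probability of the complement by the stated error term. For good $H$, apply Theorem~\ref{thm:wild} to the non-isolated nodes only. The weight of node $i$ is then at most $8d+7+(k-1)D_i\le(8d+7)k^{D_i}$. Since $\sum_{i\in A}D_i\le k\,h(A)$, we obtain \eqref{eq:givenH} with $r^{-n}$ replaced by $\prod_jr_j^{-n_j}$ and $4$ replaced by $b=2k^k$.

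Let $\Pr_A$ include the entries that meet $A$ with probability $p_\star=bp/\{1+(b-1)p\}$. There are at most $d|A|/p$ of them, so $\Pr(H)\,b^{h(A)}\le e^{bd|A|}\Pr_A(H)$. Summing over $H$ proves the claim with $\theta_\star(a)=p_\star\kappa_\star(a)$ for $a\neq0$.
\end{proof}

Every extendible exchangeable array on $\cI$ is a mixture of laws $P$ whose kernels consist of point masses, so part (a) applies to all of them. If each $r_j\ge2n_j$, it gives the total variation bound $c^D\{4+(k-1)D\}\sum_jn_j/r_j$. For $k=D=1$ this is the finite alphabet bound of \citet{df}, up to a factor of $4$. If $r_j=n_j$, it gives a de Finetti reduction with a polynomial factor.

Arrays can also carry little information about each node without being sparse. We now allow entries in any measurable space. Assume that the laws $\theta_u$ are mutually absolutely continuous and that, for constants $\lambda_q$ not depending on $n$,
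\begin{equation}\label{eq:weak}
\int\Big|\frac{d\theta_{u'}}{d\theta_u}-1\Big|^qd\theta_u\le\lambda_q\,n^{1-k}\quad\text{for all }u,u'\text{ and }q=2,3,\dots
\end{equation}
This holds for Gaussian matrices and tensors with unit variances and arbitrary means of size $O(n^{(1-k)/2})$. It holds for dense networks with tie probabilities $1/2+O(n^{-1/2})$. It also holds for sparse networks whose tie probabilities lie between two positive multiples of $1/n$.

\begin{thm}[Mutual contiguity for weak signals]\label{thm:weak}
Under \eqref{eq:weak}, $\|P-Q\|\le C\sum_jn_j/r_j$, where $C$ depends only on $k$ and $\lambda_2$. If $\min_jr_j\to\infty$, then $P$ and $Q$ are mutually contiguous, for any $n_j\le r_j$.
\end{thm}

\begin{proof}
It suffices to change one urn at a time. Fix a group $j$ and write $r=r_j$. Let $F_s$ be the probability of an event $E$ when a uniformly random $s$-subset $S$ of this group is labelled without replacement and the rest of the group is labelled independently. We must compare $F_{n_j}$ with $F_1$.

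Let $x^{i\to l}$ be $x$ with $x_l$ overwritten by $x_i$, and let $x^{i\leftrightarrow l}$ be $x$ with these two labels exchanged. An exchange within $S$ preserves the law of the labels. Identity \eqref{eq:id} of the Appendix therefore gives $F_{s-1}-F_s=r^{-1}\E[\mathbf 1_E\,\Xi]$, where the expectation is under the law defining $F_s$ and
\begin{equation}\label{eq:Xi}
\Xi=\frac1{2s}\sum_{i\ne l\in S}\frac{dP_{x^{i\to l}}+dP_{x^{l\to i}}-dP_{x^{i\leftrightarrow l}}-dP_x}{dP_x}.
\end{equation}
Lemma~\ref{lem:mom} with $q=2$ gives $|F_{s-1}-F_s|\le C/r$, which proves the first claim.

Fix $\eta\in(0,1)$, and put $G_s=F_s+\eta$ and $v_s=\log(e^2/G_s)$, so that $1\le v_s\le\log(e^2/\eta)$. Let $q$ be the even integer in $[v_s,v_s+2)$. For $s\ge s_0(\eta)$, Lemma~\ref{lem:mom} gives $\|\Xi\|_q\le2C_0q$. H\"older's inequality then gives
$$|G_{s-1}-G_s|\le 2C_0q\,G_s^{1-1/q}/r\le6eC_0\,G_sv_s/r.$$
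For large $r$ it follows that $|v_{s-1}-v_s|\le12eC_0v_s/r$. There are at most $r$ such steps, so together they change $v_s$ by at most a factor $C'$ that does not depend on $\eta$. The steps with $s<s_0$ change $F_s$ by $o(1)$. Thus, if one of $F_1$ and $F_{n_j}$ tends to zero, the other has upper limit at most $e^2(\eta/e^2)^{1/C'}$. Now let $\eta\to0$.
\end{proof}

\section{Discussion}

For sparse kernels, Theorem~\ref{thm:contig} proves a form of the conjecture of \citet{va} that needs neither extendibility nor a condition on the speed of the estimator. If a loss is $O_p(a_n)$ or $o_p(a_n)$ under the graphon model $Q$, then the same is true under the finitely exchangeable model $P$. Under \eqref{eq:weak} the implication runs both ways. Limit distributions need not transfer, since the statistic in Theorem~\ref{thm:sharp}(a) has a smaller asymptotic variance under $P$.

The results also limit what a test of infinite exchangeability can achieve. By Theorem~\ref{thm:main}, a test of level $\alpha$ has power at most $e^{Kn/r}\alpha+\varepsilon$ against any $d$-sparse alternative. No test based on one such network can make both error probabilities vanish while $d$ stays bounded. Theorem~\ref{thm:sharp}(b) provides an alternative, and a consistent test against it, as soon as $d\to\infty$.

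The converse of Theorem~\ref{thm:contig} fails for general sparse kernels. Suppose that $r=n$, that pairs involving label $1$ are joined with probability $1/n$, and that no other pair is ever joined. Then $P$ always produces a star together with isolated nodes, whereas $Q$ produces two disjoint ties with probability bounded away from zero.

We have not determined the best constant in the exponent of $K=e^{\Theta(d)}$, and our proof that $K$ must grow exponentially uses an alphabet that grows with $d$. It also remains open whether the weak signal arrays of Theorem~\ref{thm:weak} satisfy a constant-factor bound like \eqref{eq:main}.

\appendix
\section{Technical lemmas}

We use the operators $\oW_S$, $\oA_i$ and $\oN_i$ from the proof of Theorem~\ref{thm:wild}. Fix a set $S$ of $s\ge1$ nodes and the labels outside $S$. Let the labels on $S$ be drawn without replacement from $[r]$, and let $x^{i\to j}$ be $x$ with $x_j$ overwritten by $x_i$. For any function $f$,
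\begin{equation}\label{eq:id}
\frac1s\sum_{j\in S}\oA_j\oW_{S\setminus j}f-\oW_Sf=\frac1{rs}\sum_{i\ne j\in S}\E\big[f(x^{i\to j})-f(x)\big],
\end{equation}
where the sum is over ordered pairs. Indeed, an independent uniform label at $j$ coincides with each of the other labels on $S$ with probability $1/r$. If it coincides with none, the labels on $S$ form a sample without replacement.

The first lemma bounds the right side of \eqref{eq:id} from below. Its main term is a Gram matrix, and the errors can be charged to wildcards.

\begin{lem}[Releasing one node]\label{lem:release}
If $f$ is admissible, then
$$\oW_Sf\le\frac1s\sum_{i\in S}\Big\{\oA_i+\frac1r\Big(1+\Delta_i+\frac{4s}{r-s+1}\Big)\oN_i\Big\}\oW_{S\setminus i}f.$$
\end{lem}

\begin{proof}
Let $U$ be the set of labels in $[r]$ not used on $S$, and put $m=|U|=r-s$. For $i\in S$ and $u\in\cL$, let $g_i(u)$ be the product of the factors whose scope contains $i$, evaluated with $x_i$ replaced by $u$. Write $g_i(V)=\sum_{u\in V}g_i(u)$. Admissibility gives $g_i(u)\le g_i(\star)$. When $f(x)>0$ we have $g_i(\star)>0$, and we define
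$$\pi_i(u)=\frac{g_i(u)}{g_i(U)+2g_i(\star)},\qquad t_i=\pi_i(\star),\qquad a_{ij}=\sum_{u\in U}\pi_i(u)\pi_j(u).$$
Then $\sum_{u\in U}\pi_i(u)=1-2t_i$ and $0\le a_{ij}\le t_i$. When $f(x)=0$ we put $t_i=a_{ij}=0$.

First, for distinct non-adjacent $i,j\in S$ we claim that
\begin{equation}\label{eq:pair}
\E f(x^{i\to j})\ge(m+1)\,\E[f(x)a_{ij}].
\end{equation}
Condition on all labels except $x_i$ and $x_j$. This fixes $V=U\cup\{x_i,x_j\}$, and by non-adjacency it fixes $g_i$ and $g_j$. Moreover $f(x)=Rg_i(x_i)g_j(x_j)$ for a fixed $R\ge0$. The pair $(x_i,x_j)$ is uniform among ordered pairs of distinct elements of $V$. So, conditionally,
$$\E f(x^{i\to j})=\frac R{m+2}\sum_{u\in V}g_i(u)g_j(u),\qquad\E f(x)\le\frac{R\,g_i(V)g_j(V)}{(m+2)(m+1)}.$$
The denominators of $\pi_i$ and $\pi_j$ are at least $g_i(V)$ and $g_j(V)$. Hence, whenever $f(x)>0$,
$$a_{ij}\le\frac{\sum_{u\in V}g_i(u)g_j(u)}{g_i(V)g_j(V)}.$$
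This proves \eqref{eq:pair}.

Second, when $f(x)>0$ the Cauchy--Schwarz inequality gives
$$m\sum_{i,j\in S}a_{ij}=m\sum_{u\in U}\Big(\sum_{i\in S}\pi_i(u)\Big)^2\ge\Big(\sum_{i\in S}(1-2t_i)\Big)^2\ge s^2-4s\sum_{i\in S}t_i.$$
This also holds for $m=0$, when every $t_i$ equals $1/2$. The terms with $i$ equal or adjacent to $j$ contribute at most $\sum_i(1+\Delta_i)t_i$ to $\sum a_{ij}$. Now use \eqref{eq:pair} for non-adjacent pairs, and $f(x^{i\to j})\ge0$ for adjacent ones. As there are fewer than $s^2$ ordered pairs,
\begin{equation}\label{eq:loss}
\sum_{i\ne j\in S}\E\big[f(x^{i\to j})-f(x)\big]\ge-\sum_{i\in S}\big\{4s+(m+1)(1+\Delta_i)\big\}\,\E[f(x)t_i].
\end{equation}

Third, condition on all labels except $x_i$. Then $x_i$ is uniform on the fixed set $V=U\cup\{x_i\}$, and $f(x)=Rg_i(x_i)$ for a fixed $R$. Since $t_i\le g_i(\star)/g_i(V)$ whenever $f(x)>0$, the conditional mean of $f(x)t_i$ is at most $Rg_i(\star)/(m+1)$. Therefore
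$$\E[f(x)t_i]\le\frac1{m+1}\,\oN_i\oW_{S\setminus i}f.$$
Substituting this into \eqref{eq:loss} and using \eqref{eq:id} proves the lemma.
\end{proof}

\begin{lem}[Isolated nodes]\label{lem:iso}
Let each entry of a $k$-dimensional array belong to $H$ independently with probability $p\le1/2$, and let each node lie in at most $d/p$ entries. Put $\delta=e^{-2d}$. Among any $m$ given nodes, the number $Z$ that lie in no entry of $H$ satisfies $\Pr(Z<\delta m/4)\le\exp\{-\delta m/(4k)\}$.
\end{lem}

\begin{proof}
Each node is isolated with probability at least $(1-p)^{d/p}\ge\delta$. We use the inequality of \citet{finner}: if $h_1,\dots,h_m\ge0$ are functions of independent variables, and each variable affects at most $k$ of them, then $\E\prod h_i\le\prod(\E h_i^k)^{1/k}$. It gives
$$\E e^{-Z/k}\le\{1-(1-e^{-1})\delta\}^{m/k}\le e^{-\delta m/(2k)}.$$
The claim follows from Markov's inequality.
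\end{proof}

\begin{lem}[Moments]\label{lem:mom}
Assume \eqref{eq:weak}. For every $x$, every $S$ of size $s\ge2$ and every even $q$, the variable \eqref{eq:Xi} satisfies $\int\Xi^q\,dP_x\le(C_0q)^q+C_q/s$. Here $C_0=4e^{k!\lambda_2}$, and $C_q$ depends only on $k$, $q$ and $\lambda_2,\dots,\lambda_q$.
\end{lem}

\begin{proof}
Expand $\Xi^q$ as a sum over $q$ ordered pairs of nodes, which we regard as assignments of nodes to $2q$ slots. Fix an assignment and let $N$ be the set of nodes it uses. Attach a bit to each slot, forming $\alpha\in\{0,1\}^{2q}$. For $t=1,\dots,q$, obtain $x^t$ from $x$ as follows: a node of pair $t$ receives the original label of its partner if the bit of its slot is $1$. By independence of the entries, the assignment contributes
$$(2s)^{-q}\sum_\alpha(-1)^{|\alpha|}\prod_{\bi\in\cI}\phi_\bi(\alpha),\qquad\phi_\bi(\alpha)=\int\prod_{t=1}^q\frac{d\theta_{x^t_\bi}}{d\theta_{x_\bi}}\,d\theta_{x_\bi}.$$
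The factor $\phi_\bi$ depends only on the bits of slots whose nodes lie in $\bi$. Each likelihood ratio has mean one, so \eqref{eq:weak} and H\"older's inequality give $|\phi_\bi-1|\le n^{1-k}\sum_{j\ge2}\binom qj\lambda_j$. If the nodes of $\bi$ occupy at most one slot then $\phi_\bi=1$. If they occupy two slots then $|\phi_\bi-1|\le\lambda_2n^{1-k}$.

For non-empty $J\subset N$, let $\Phi_J$ be the product of the $\phi_\bi$ over the entries that meet $N$ exactly in $J$. There are at most $k!\,n^{k-|J|}$ such entries, and $s\le n$. Hence $|\Phi_J-1|=O(s^{1-|J|})$, with a constant of the kind allowed for $C_q$. If $J$ occupies two slots the constant can be taken to be $e^{k!\lambda_2}$, and if it occupies one slot then $\Phi_J=1$. Write
$$\prod_\bi\phi_\bi=\sum_{\mathcal J}\prod_{J\in\mathcal J}(\Phi_J-1),$$
where $\mathcal J$ runs over families of subsets of $N$ that each occupy at least two slots. If $\mathcal J$ does not cover $N$, its term is free of some bit and cancels in the alternating sum.

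Now fix the pattern of coincidences among the slots and a covering family $\mathcal J$. At most $s^{|N|}$ assignments have this pattern. Moreover, $|N|-\sum_{J\in\mathcal J}(|J|-1)$ is at most the number $c$ of connected components of the hypergraph $(N,\mathcal J)$. The total contribution is therefore $O(s^{c-q})$. Every component occupies at least two slots, so $c\le q$. The cases with $c<q$ contribute at most $C_q/s$.

If $c=q$, each component is either one node in two slots or two nodes in one slot each, and it carries exactly one set $J$. There are at most $2^q(2q-1)!!\le(2q)^q$ such choices of pattern and family. Each contributes at most $2^{-q}4^qe^{qk!\lambda_2}$. Their total is at most $(C_0q)^q$.
\end{proof}

\end{document}
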